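# LRU Miss Rate without Independent References:

Claude

*Autonomous unpublished manuscript*

# Fagin's Formula for Almost All Long Traces near a Given Re-reference Curve

**Abstract.** Fagin's formula predicts the Miss Rate (MR) of an LRU cache from the re-reference curve of a trace. It has been proved for particular stochastic models, yet it often works on real traces with strong locality. We replace the model by a count. Fix any feasible re-reference curve on $N$ addresses, up to any finite horizon, and take all traces whose curve lies within area $\rho\le 1$ of it on a logarithmic time axis. As the trace length grows, all but an exponentially small fraction of these traces obey the formula at every cache size from $C(\varepsilon)\ln^2N/\rho$ to $N$, up to $\varepsilon$ in miss rate and a factor $1\pm\varepsilon$ in size. At the size $S$ that corresponds to the horizon, the tolerance may be arbitrarily small and the error in size is of order $\sqrt S$. The whole histogram may also be prescribed exactly, if re-reference distances are bounded and first accesses make up a fixed positive fraction of the trace.

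## 1. Introduction

The **exact** miss rate of an LRU cache depends on stack distances, which are costly to measure. Re-reference distances are much cheaper, and Fagin (1977) gave an **approximation** that uses only them. One finds the window length $T$ whose average working set fills the cache, and counts as misses the accesses whose address does not appear among the previous $T$.

Fagin proved his formula under the Independent Reference Model (IRM). Berthet (2017) used it to obtain closed forms for power-law popularities. He also found that it closely matches a real Level 2 trace, while pointing out that real traces violate IRM and that no MR formula is known to account for their locality. Several cache analysis tools rely on the same conversion, and recent work still has to state it as an assumption (Zhu et al., 2026).

The formula cannot hold for every trace, since two traces with the same re-reference curve can have very different miss rates. We prove that it holds for **almost all** long traces near any given curve, once the cache is large enough relative to the precision with which the curve is prescribed. In this counting sense, the re-reference curve is the measure of locality that a MR formula needs. We assume no independence between accesses or addresses, and no regularity of the curve. Caches are fully associative throughout.

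Section 2 fixes the terminology and defines the classes of traces that we count.

Section 3 describes the typical trace of a class as a random perfect matching, and proves a log-concavity property of such matchings.

Section 4 contains three theorems. Theorem 1 prescribes the curve as precisely as desired up to a horizon, and applies from that horizon on. Theorem 2, the main result, covers the whole curve and needs some tolerance on long re-reference distances. Theorem 3 needs no tolerance, but assumes bounded distances and a positive rate of first accesses.

Section 5 shows that "almost all" cannot become "all", and that Theorem 1 fails if popularities are prescribed as well. It then compares the results with earlier work.

We end with open questions. The longer proofs are in the Appendices.

## 2. Traces: Re-reference Curve and Stack Distance

### *a. Terminology*

A trace is a word $x=x_1\dots x_L$ whose letters are addresses.

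- The *gap* $g_i$ is $i$ minus the time of the previous access to $x_i$. The re-reference distance is $g_i-1$.
- The *stack distance* $d_i$ is the number of distinct addresses strictly between these two accesses. For a first access, $g_i=d_i=\infty$.
- The *re-reference curve* $P_x(t)$ is the fraction of accesses with $g_i>t$.
- The *miss rate* $MR_x(D)$ of an LRU cache of size $D$ is the fraction of accesses with $d_i\ge D$.
- The *window count* $W_T(i)$, for $i>T$, is the number of distinct addresses among $x_{i-T},\dots,x_{i-1}$.
- The *working-set function* is $WS_x(T)=\sum_{t=0}^{T-1}P_x(t)$.

For a stationary source we use the same notation, with probabilities in place of fractions. The $v$-th access of a window is new to that window exactly when its gap exceeds $v-1$. Hence $\mathbb E W_T=WS(T)$ (Denning and Schwartz, 1972).

### *b. Fagin's formula*

The prediction for size $D$ is
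$$F_x(D)=P_x(T),\qquad T=\max\{t: WS_x(t)\le D\}.$$

It says that the miss curve passes through the points $(WS_x(T),P_x(T))$. Miss curves can have cliffs, so errors must be measured along both axes.

With $S=WS_x(T)$, we say that $x$ **obeys the formula at $T$ with error $E(D)$** if, for every integer $D\ge1$,
$$MR_x(D)\le P_x(T)+E(D)\ \text{ if } D\ge S,\qquad MR_x(D)\ge P_x(T)-E(D)\ \text{ if } D\le S.$$

### *c. From window counts to miss rate*

**Property P1.** For every trace and all $T,D\ge 1$,
$$-\frac{T+\#\{i:W_T(i)<D\}}{L}\ \le\ MR_x(D)-P_x(T)\ \le\ \frac{T+\#\{i:W_T(i)>D\}}{L}.$$

*Proof.* Let $i>T$. If $g_i\le T$, then $d_i\le W_T(i)-1$, so a miss implies $W_T(i)>D$. If $g_i>T$, then $d_i\ge W_T(i)$, so a hit implies $W_T(i)<D$. ∎

It therefore suffices to show that window counts concentrate.

### *d. Classes of traces*

Fix an alphabet $[N]$ with $N\ge2$, and a horizon $H$. A curve $P(1),\dots,P(H)$ is *feasible* if there are traces $z^{(L)}\in[N]^L$ whose curves tend to it as $L\to\infty$. Examples are the curve of any ergodic source, and that of any finite trace repeated forever.

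Choose tolerances $0<\omega_1\le\dots\le\omega_H$. The *class* of a feasible curve $P$ is
$$\mathcal C_L=\Big\{x\in[N]^L:\ \sum_{t=1}^{H}\frac{|P_x(t)-P(t)|}{\omega_t}\le1\Big\}.$$

For $\omega_t=\rho t$, this says that the two curves enclose an area at most $\rho$ on a logarithmic time axis. In general, for $T\le H$, the class fixes $WS_x(T)$ to within $\omega_T$.

A statement holds for **almost all** traces of a class if it fails for a fraction at most $e^{-cL}$ of them when $L$ is large. All other parameters are fixed first, and $c>0$ may depend on them.

## 3. The Typical Trace of a Class

### *a. Maximum-entropy source*

Let $w$ be a positive function of the gap, with $w(g)=1$ for $H<g\le\infty$. Consider the law
$$\pi_L(x)\ \propto\ \prod_{i=1}^L w(g_i),\qquad x\in[N]^L. \tag{1}$$
Far from both ends of the trace, $\pi_L$ converges to a stationary Markov source $\pi$.

**Property P2.** For every class there is such a function $w$, satisfying
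$$|\ln w(t+1)-\ln w(t)|\le \frac{\ln N}{\omega_t}\qquad(1\le t\le H), \tag{2}$$
with the following property. For every $T$ and $\varepsilon>0$, in almost all traces of $\mathcal C_L$, each word of length $T$ has a frequency within $\varepsilon$ of its probability under $\pi$.

The proof is in Appendix 1.

### *b. Traces as perfect matchings*

Build a bipartite graph as follows.

- The left vertices are the times $1,\dots,L$, together with one start vertex per address, placed at time $-\infty$.
- The right vertices are the times $1,\dots,L$, together with $N$ end vertices placed at time $+\infty$.
- The edge from $u$ on the left to $v$ on the right has weight $w(v-u)$ if $u<v$, and $0$ otherwise.

Take a perfect matching of positive weight and identify the two copies of each time. This gives $N$ increasing paths from start vertices to end vertices, which together visit every time once. Label each time with the address of its path, to obtain a trace.

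Each trace arises from exactly $N!$ matchings, one for each assignment of the end vertices. All of them have weight $\prod_i w(g_i)$. So a perfect matching drawn with probability proportional to its weight gives a trace with law (1).

### *c. Rank-one blocks*

We use a theorem of Heilmann and Lieb (1972). In a finite graph with nonnegative edge weights, the sum over all matchings
$$\sum_M\ \prod_{e\in M}w_e\prod_{v\text{ unmatched}}z_v$$
is nonzero whenever every $z_v$ has positive real part.

**Property P3.** Let $M$ be a random perfect matching of a bipartite graph, drawn in proportion to the product of weights $w_{uv}\ge0$. Let $a_u,b_v\ge0$ satisfy $a_ub_v\le w_{uv}$ for all $u,v$. Mark each edge $uv$ of $M$ independently with probability $a_ub_v/w_{uv}$, and let $J$ be the number of marked edges. If $J$ never exceeds the integer $d$, then $X=d-J$ satisfies
$$\mathbb E\,e^{s(X-\mathbb EX)}\le\exp\big((e^s-1-s)\,\mathbb EX\big)\qquad\text{for all real } s. \tag{3}$$

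*Proof.* Give unmarked edges the weight $w'_{uv}=w_{uv}-a_ub_v$, and marked edges the weight $a_ub_v$. Suppose the unmarked edges leave a set $A$ uncovered on the left and a set $B$ on the right, each of size $n$. They can be completed by marked edges in $n!$ ways, and every completion has weight $\prod_Aa_u\prod_Bb_v$. Hence
$$\Pr(J=n)\ \propto\ n!\,c_n,$$
where $\sum_nc_nz^{2n}$ is the Heilmann–Lieb sum for the weights $w'$, evaluated at $z_u=a_uz$ and $z_v=b_vz$.

This polynomial has no zero with $\operatorname{Re}z>0$. (If some $a_u$ or $b_v$ vanish, pass to the limit with Hurwitz's theorem.) So $\sum c_ny^n$ has only real nonpositive zeros, and its degree is at most $d$. By Newton's inequalities, $c_n/\binom dn$ is log-concave with no internal zeros. Since $c_n/\binom dn$ is proportional to $(d-n)!\Pr(J=n)$, the sequence $k!\Pr(X=k)$ has the same property.

Assume $\mathbb EX>0$, as (3) is trivial otherwise. Let $q_k$ be the Poisson law with mean $\mathbb EX$. The ratio $\Pr(X=k)/q_k$ is log-concave, so it exceeds 1 exactly on an interval $[k_1,k_2]$. Let $\ell$ be the affine function that agrees with $e^{sk}$ at $k_1-\frac12$ and $k_2+\frac12$. Every term of
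$$\sum_k\big(\Pr(X=k)-q_k\big)\big(e^{sk}-\ell(k)\big)$$
is nonpositive. The contribution of $\ell$ vanishes because the two laws have equal means. This gives (3). ∎

## 4. Fagin's Formula for Almost All Traces

In all statements below, $S=WS_x(T)$.

### *a. Windows at or beyond the horizon*

At window length $T$, the formula reads the re-reference curve only up to $T$. We first prescribe that information, to any precision.

**Theorem 1.** Fix any class, any $T\ge H$ and any $\varepsilon>0$. Almost all traces of $\mathcal C_L$ obey the formula at $T$ with error
$$\boxed{E(D)=\varepsilon+\exp\Big(-\frac{(D-S)^2}{2\max(D,S)}\Big).}$$

*Proof.* Under $\pi_L$, let $W$ be the count of a window $\{m+1,\dots,m+T\}$. An address absent from the window has exactly one edge $uv$ with $u\le m$ and $v>m+T$. An address present in the window has none. So there are $N-W$ such edges in the matching.

All pairs $u\le m$, $v>m+T$ have weight 1, because $T\ge H$. Apply P3 with $a_u=\mathbf 1(u\le m)$, $b_v=\mathbf 1(v>m+T)$ and $d=N$. Then $X=W$, and Chernoff's bound gives
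$$\Pr(W\ge \mathbb EW+y)\le e^{-y^2/(2(\mathbb EW+y))},\qquad \Pr(W\le \mathbb EW-y)\le e^{-y^2/(2\mathbb EW)}.$$

These bounds are continuous in $\mathbb EW$ and equal 1 at $y=0$. They therefore pass to the limit $\pi$, where $\mathbb EW=WS_\pi(T)$. By P2, in almost all traces, the empirical law of $W_T$ and the value $WS_x(T)$ are as close as we wish to those of $\pi$. P1 completes the proof. ∎

The bound does not involve the alphabet, the curve or the tolerances. Since $\varepsilon$ is arbitrary, it remains informative for very small miss rates.

### *b. The whole curve*

For $T<H$, the weights of the edges that jump over the window need not have rank one. We instead split the edges that enter the window into rank-one blocks at all dyadic scales. Put
$$K_T=1+\sum_{t=1}^{\min(T,H)}\min\Big(1,\frac{\ln N}{\omega_t}\Big).$$

**Property P4.** If $w$ satisfies (2), then under $\pi_L$ the count $W$ of any window of length $T$ satisfies
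$$\mathbb E\,e^{s(W-\mathbb EW)}\le \exp(200\,TK_T\,s^2)\qquad\text{for all real }s.$$

The proof is in Appendix 2.

**Theorem 2.** Fix any class, any $T\ge1$ and any $\varepsilon>0$. Almost all traces of $\mathcal C_L$ obey the formula at $T$ with error
$$\boxed{E(D)=\varepsilon+\exp\Big(-\frac{(D-S)^2}{800\,TK_T}\Big).}$$

*Proof.* By P4, each tail of $W$ at distance $y$ from its mean has probability at most $\exp(-y^2/(800\,TK_T))$. Conclude with P2 and P1, as in Theorem 1. ∎

The error in cache size is of order $\sqrt{TK_T}$. This is small compared with $T$ as soon as $\omega_t\gg\ln N$ for most $t\le T$. The first $t_0$ tolerances can be made arbitrarily small at a cost of at most $t_0$ in $K_T$. Short-range locality can thus be prescribed as precisely as desired.

### *c. Exact histograms*

Fix $H$ and $\eta>0$. For each $L$, choose nonnegative integers $h_1,\dots,h_H$ with $\sum h_r\le(1-\eta)L$. Let $\mathcal E_L$ be the set of traces of length $L$, up to renaming of addresses, that have exactly $h_r$ gaps equal to $r$ and no other finite gap. First accesses then make up a fraction at least $\eta$ of each trace, so the alphabet grows with $L$.

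**Theorem 3.** For every $T\ge1$, almost all traces of $\mathcal E_L$ obey the formula at $T$ with error
$$\boxed{E(D)=3\exp\Big(-\frac{\eta^2(D-S)^2}{12\,T}\Big).}$$

The proof is in Appendix 3, which also shows that the order $\sqrt T$ of the error in size cannot be improved.

### *d. Statement in terms of cache size*

**Corollary.** Let $0<\varepsilon<1$. Almost all traces of $\mathcal C_L$ satisfy
$$F_x\big((1+\varepsilon)D\big)-\varepsilon\ \le\ MR_x(D)\ \le\ F_x\big((1-\varepsilon)D\big)+\varepsilon$$
simultaneously for all $D\le N$ such that
$$D\ \ge\ 16000\,\varepsilon^{-3}\ln(4/\varepsilon)\,K_{\lceil4D/\varepsilon\rceil}.$$
The same holds in $\mathcal E_L$ for $D\le H$, with $\eta^{-2}$ in place of $K$.

*Proof.* Put $T^*=\lceil4D/\varepsilon\rceil\le5D/\varepsilon$. Apply Theorem 2 with $\varepsilon/4$, or Theorem 3, to the finitely many window lengths involved. The error is at most $\varepsilon/2$ whenever $T\le T^*$ and $|D-WS_x(T)|\ge\varepsilon D/2$. We also use $P_x(T)\le WS_x(T)/T$, which holds because $P_x$ is non-increasing.

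Let $T_0$ be the window length that defines $F_x((1-\varepsilon)D)$. The upper bound is trivial if $T_0=0$, and follows from the formula at $T_0$ if $1\le T_0\le T^*$. Otherwise, use the formula at $T^*$, where $P_x(T^*)\le\varepsilon/4$.

Let $T_1$ define $F_x((1+\varepsilon)D)$. Then $WS_x(T_1)>(1+\varepsilon)D-1\ge D+\varepsilon D/2$. If $T_1\le T^*$, the formula at $T_1$ gives the lower bound. Otherwise $P_x(T_1)\le2D/T^*\le\varepsilon/2$, and the lower bound is trivial. ∎

For $\omega_t=\rho t$ with $\rho\le1$, we have $K_T\le1+(1+\ln T)\ln N/\rho$. The Corollary then covers every size from $C(\varepsilon)\ln^2N/\rho$ to $N$, whatever the curve and the horizon.

## 5. Scope of the Results

### *a. Exceptional traces*

**Property P5.** If $N>H$, every non-increasing curve $P$ with values in $[0,1]$ is feasible. Whatever the tolerances, its class contains traces with $MR_x(D)\to P(D)$ for all $D\le H$.

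*Proof.* Set $P(0)=1$ and concatenate $H+1$ phases, where phase $r$ scans $r$ addresses cyclically. Phase $r\le H$ lasts a fraction $P(r-1)-P(r)$ of the trace, and the last phase lasts a fraction $P(H)$. Apart from boundedly many accesses, phase $r$ has gaps $r$ and stack distances $r-1$. ∎

For example, let $P(t)=(t+1)^{-b}$ with $0<b<1$, and take $\omega_t=\varepsilon=H^{-2}$. As $H$ grows, $S=WS(H)\sim H^{1-b}/(1-b)$, and
$$P(H)\sim\big((1-b)S\big)^{-b/(1-b)}.$$

By Theorem 1, almost all traces have miss rate at least $(1-o(1))P(H)$ at size $S-S^{2/3}$, and at most $(1+o(1))P(H)$ at size $S+S^{2/3}$. The traces of P5 have miss rate about $S^{-b}$ at both sizes. For $b=1/3$, the typical exponent is $1/2$ and the exceptional one is $1/3$.

Phases are also the cause of the main prediction error reported for loop kernels (Zhu et al., 2026).

### *b. Prescribing popularities as well*

By symmetry, the typical trace of $\mathcal C_L$ has uniform popularity in the long run, and all its locality is temporal. Popularity cannot be added freely to the prescribed statistics.

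**Property P6.** Let $H\ge3$. Consider a stationary source on a finite alphabet whose gaps equal $1$ or $H$, with probability $1/2$ each. Suppose that address $0$ has popularity $(H+1)/(2H)$. Then $MR(D)=1/2$ for $1\le D<H$, although $P(H)=0$ and $WS(H)=(H+1)/2$.

Such a source exists: mix equally the constant trace $00\dots$ with a cyclic scan of $H$ addresses that include $0$.

*Proof.* Almost surely, each address that occurs at all occurs in every window of length $H$. Let $n$ be the number of these addresses, so that $\mathbb En=WS(H)$.

A window of length $H$ contains at most $H+1-n$ zeros. Both sides of this inequality have mean $(H+1)/2$, so equality holds in every window. The positions of the zeros are therefore periodic with period $H$.

If $1<n<H$, address $0$ would have a gap strictly between $1$ and $H$. So $n$ is $1$ or $H$, and every access with gap $H$ has stack distance $H-1$. ∎

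By compactness, every long trace with nearly these statistics has nearly this miss rate. For large $H$, Theorem 1 therefore fails once this popularity is also prescribed with a small tolerance. In particular, the concentration proved above does not follow from entropy maximization alone.

### *c. Relation to other works*

**Proofs within a model.** Under IRM, the formula is analyzed by Fagin (1977), Jelenković (1999) and Fricker et al. (2012). Leonardi and Torrisi (2015) treat shot noise traffic.

The closest result is that of Jiang, Nain and Towsley (2018). They allow a general stationary ergodic stream for each address, but require mutually independent streams and regularity conditions. Our results neither contain theirs nor follow from them. Under (1), the streams are dependent because they compete for the same time slots.

Osogami (2010) gives a fluid limit for dependent requests. As Jiang et al. point out, it does not justify this formula.

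**Use on real traces.** Versions of the formula underlie StatStack (Eklöv and Hagersten, 2010), the footprint theory of Xiang et al. (2013), and the average eviction time model of Hu et al. (2016). Yuan et al. (2018) relate the last two to the working-set recursion. Xiang et al. justify the conversion through a hypothesis on the windows between reuses.

**Methods.** Several ingredients are known.

- P1 is the usual comparison between LRU and the working set.
- P2 is a form of Gibbs conditioning (Csiszár, Cover and Choi, 1987).
- The encoding of a trace by its gaps is familiar from juggling sequences (Buhler et al., 1994).
- The passage from log-concavity to Poisson bounds at the end of P3 appears in Whitt (1985) and Aravinda et al. (2022).
- Appendix 3 uses an idea of Kahn and Kayll (1997): slack in the marginals of a random matching bounds its weights and its correlations.

To our knowledge, the counting statements and the rank-one analysis of window counts are new.

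## 6. Conclusion

Independence of references is not needed for Fagin's formula. It describes almost all long traces with prescribed re-reference statistics, in each of the three settings of Section 4. The theorems do not certify that a particular program is typical, and the constants of Theorem 2 are too large for numerical use.

Three questions remain open:

- Does the result for the whole curve hold with an exact histogram and a fixed alphabet? We need either a tolerance or a positive rate of first accesses.
- Can the factor $T$ in Theorem 2 be replaced by $WS(T)$? This would give relative accuracy at very small miss rates.
- How long must the trace be? Our statements let $L$ grow first.

## *Appendix 1: Property P2: the typical source*

On $\mathbb R^H$, put $\|v\|=\sum|v_t|/\omega_t$. The dual norm is $\|\alpha\|_*=\max\omega_t|\alpha_t|$. For $\alpha\in\mathbb R^H$, let
$$Z_L(\alpha)=\sum_{x\in[N]^L}e^{L\,\alpha\cdot P_x},\qquad \pi_L(x)=\frac{e^{L\,\alpha\cdot P_x}}{Z_L(\alpha)}.$$
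This is the law (1) with $w(g)=\exp(-\sum_{t=g}^H\alpha_t)$. In particular, $\ln w(t+1)-\ln w(t)=\alpha_t$.

The factor $w(g_i)$ depends only on $x_{i-H},\dots,x_i$, and the associated transfer matrix is primitive. We use the following standard consequences of Perron–Frobenius theory (see Dembo and Zeitouni, 1998, Section 3.1).

- The limit $\psi(\alpha)=\lim L^{-1}\ln Z_L(\alpha)$ is smooth and convex.
- The limit source $\pi$ exists, and $\nabla\psi(\alpha)=P_\pi$.
- Under $\pi_L$, the frequency of a fixed word differs from its $\pi$-probability by more than $\varepsilon$ only with exponentially small probability.

**Choice of $\alpha$.** Define
$$G(\alpha)=\psi(\alpha)-\alpha\cdot P+\|\alpha\|_*.$$
The term $z^{(L)}$ in $Z_L$ gives $\psi(\alpha)\ge\alpha\cdot P$, so $G(\alpha)\ge\|\alpha\|_*$. Also $G(0)=\ln N$. Hence $G$ has a minimizer $\alpha$, and $\|\alpha\|_*\le\ln N$. This is (2).

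At the minimizer, $P-P_\pi$ is a subgradient of $\|\cdot\|_*$. That is,
$$\|P-P_\pi\|\le1,\qquad \alpha\cdot(P-P_\pi)=\|\alpha\|_*.$$
Put $\sigma=\psi(\alpha)-\alpha\cdot P_\pi$.

**Number of exceptions.** Every $x\in\mathcal C_L$ satisfies $\alpha\cdot P_x\ge\alpha\cdot P-\|\alpha\|_*=\alpha\cdot P_\pi$. Thus $\pi_L(x)\ge e^{-\sigma L-o(L)}$.

The traces with an atypical word frequency have total probability at most $e^{-cL}$, for some $c>0$. So at most $e^{(\sigma-c)L+o(L)}$ of them belong to $\mathcal C_L$.

**Size of the class.** For a suitable sequence $\delta_n\to0$, the words of length $n$ with $\|P_x-P_\pi\|\le\delta_n$ have total $\pi_n$-probability at least $1/2$. Each has probability $e^{-\sigma n+o(n)}$, so there are $e^{\sigma n+o(n)}$ of them.

Fix $0<\tau<1$, take $n=\lfloor(1-\tau)L\rfloor$, and append $z^{(L-n)}$ to each of these words. For each $t\le H$, concatenation changes at most $H$ of the indicators $\mathbf 1(g_i>t)$. The resulting curve is therefore $(1-\tau)P_\pi+\tau P+o(1)$. Its distance from $P$ is at most $1-\tau+o(1)$.

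Hence $|\mathcal C_L|\ge e^{(1-\tau)\sigma L-o(L)}$. Choosing $\tau$ with $\tau\sigma<c/2$ proves P2. ∎

## *Appendix 2: Property P4: dyadic decomposition of a window*

Shift time so that the window is $I=\{1,\dots,T\}$. In the matching $M$ of Section 3.b, $W$ is the number of edges $uv$ with $u\le0$ and $v\in I$. Start vertices are included among the $u\le0$.

Put $\beta_t=\ln N/\omega_t$ for $t\le H$, and $\beta_t=0$ afterwards. This sequence is non-increasing, and $|\ln w(t+1)-\ln w(t)|\le\beta_t$ for all $t$.

**The blocks.** Let $2^{n-1}<T\le2^n$. For $q=1,2,4,\dots,2^n$, the pieces of level $q$ are the nonempty sets $((j-1)q,jq]\cap I$. The top level has the single piece $I$. Every other piece $Q$ has a parent $Q^+$ one level up.

For $u\le0$, define
$$m_Q(u)=\min_{v\in Q}w(v-u),\qquad \Delta_Q(u)=m_Q(u)-m_{Q^+}(u)\ge0.$$
At the top level, set $\Delta_I=m_I$. Summing over the pieces that contain $v$, one per level, gives
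$$\sum_{Q\ni v}\Delta_Q(u)=w(v-u). \tag{4}$$

Set $\theta_I=1$ at the top level, and otherwise
$$\theta_Q=\min\Big(1,\sum_{t\in Q^+}\beta_t\Big).$$
Since $u\le0$ and $\beta$ is non-increasing, $\ln w(v-u)$ varies by at most $\sum_{t\in Q^+}\beta_t$ as $v$ ranges over $Q^+$. Using $1-e^{-y}\le\min(1,y)$, we obtain
$$\Delta_Q(u)\le\theta_Q\,m_Q(u). \tag{5}$$
Pieces with $\theta_Q=0$ contribute nothing to (4), and we discard them.

**One block.** For a piece $Q$, take $a_u=\Delta_Q(u)/\theta_Q$ if $u\le0$, and $a_u=0$ otherwise. Take $b_v=\mathbf 1(v\in Q)$. By (5), P3 applies with $d=|Q|$.

Let $J_Q$ be the number of marked edges. Then
$$\mathbb E\,e^{s(J_Q-\mathbb EJ_Q)}\le e^{s^2|Q|}.$$
For $|s|\le1$, this follows from (3) and $e^s-1-s\le s^2$. For $|s|>1$, it follows from $0\le J_Q\le|Q|$.

By Jensen's inequality, the same bound holds for
$$Y_Q=\mathbb E[J_Q\mid M]=\frac1{\theta_Q}\sum_{\substack{uv\in M\\ u\le0,\ v\in Q}}\frac{\Delta_Q(u)}{w(v-u)}.$$

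**All blocks.** By (4), $W=\sum_Q\theta_QY_Q$. Put $\Sigma=\sum_Q\theta_Q\sqrt{|Q|}$. Hölder's inequality, with exponents $\Sigma/(\theta_Q\sqrt{|Q|})$, gives
$$\mathbb E\,e^{s(W-\mathbb EW)}\le e^{s^2\Sigma^2}.$$

It remains to bound $\Sigma$. Let $K=K_T-1=\sum_{t\le T}\min(1,\beta_t)$, and consider a level $q$ below the top. Each parent has at most two children, so the sum of $\theta_Q$ over this level is at most $2K$. It is also at most the number of pieces, which is at most $2T/q$. Therefore
$$\Sigma\le\sqrt T+2\sum_q\min\big(K\sqrt q,\ T/\sqrt q\big).$$

The last sum splits into two geometric series of ratio $2^{-1/2}$, each with largest term at most $\sqrt{KT}$. So it is at most $7\sqrt{KT}$. By Cauchy–Schwarz,
$$\Sigma^2\le T(1+14\sqrt K)^2\le197\,TK_T.\qquad∎$$

## *Appendix 3: Theorem 3: exact histograms*

Let $G$ be the bipartite graph on two copies of $\mathbb Z/L\mathbb Z$, with edges $(u,u+r)$ for those $r$ with $h_r>0$.

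Link each access to the next access to the same address. This identifies $\mathcal E_L$ with the matchings of $G$ that have $h_r$ edges of length $r$ and no edge wrapping around the cycle. These matchings are not perfect. The count of a window is $T$ minus the number of matching edges inside it.

Give the edges of length $r$ a weight $w_r$, and draw a matching $M$ of $G$ in proportion to its weight. Write $Z(G)$ for the total weight. All traces of $\mathcal E_L$ are equally likely under this law.

**Step 1: choice of the weights.** Maximize $\sum h_r\ln w_r-\ln Z(G)$. Since $Z(G)\ge\max(1,w_r^L)$ for every $r$, and $\sum h_r<L$, the maximum is attained.

At the maximum, the expected number of edges of length $r$ is $h_r$. By rotation symmetry, each such edge is present with probability $h_r/L$, and each vertex is free with probability at least $\eta$.

For $u$ on the left and $v$ on the right, we have the classical inequality
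$$Z(G-u)\,Z(G-v)\le Z(G)\,Z(G-u-v).$$
To see this, take $M_1$ avoiding $u$ and $M_2$ avoiding $v$. The alternating path from $u$ enters right vertices through edges of $M_2$, so it cannot reach $v$. Exchanging the two matchings along this path is a weight-preserving injection into the pairs counted on the right.

It follows that $u$ and $v$ are both free with probability at least $\eta^2$. Since $h_r/L=w_r\Pr(u\text{ and }u+r\text{ free})$,
$$\frac1L\le w_r\le\frac{h_r}{L\eta^2},\qquad \Lambda:=\sum_rw_r\le\frac{1-\eta}{\eta^2}. \tag{6}$$

**Step 2: concentration of edge counts.** Consider any weighted graph $\Gamma$ in which the weights at each vertex sum to at most $\Lambda$. Let $f=|M\cap A|$ for a set of edges $A$, and put $\delta_v(\Gamma)=\mathbb E_\Gamma f-\mathbb E_{\Gamma-v}f$. Conditioning on the partner of $v$ gives
$$\delta_v(\Gamma)=\sum_u\Pr(uv\in M)\,\big(\mathbf 1_A(uv)-\delta_u(\Gamma-v)\big).$$

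We have $\Pr(uv\in M)\le w_{uv}\Pr(v\text{ free})$, so these probabilities sum to at most $\Lambda/(1+\Lambda)$. Induction on the number of vertices gives $|\delta_v|\le\Lambda$. Hence
$$\operatorname{Var}f=\sum_{e\in A}\Pr(e\in M)\big(\mathbb E[f\mid e\in M]-\mathbb Ef\big)\le(1+2\Lambda)\,\mathbb Ef.$$

Now suppose $f\le n$ always. The second derivative of $\ln\mathbb Ee^{sf}$ is the variance of $f$ after the weights on $A$ are multiplied by $e^s$. For $|s|\le1$, it is at most $(1+2e\Lambda)n\le6n/\eta^2$. Thus
$$\ln\mathbb E\,e^{s(f-\mathbb Ef)}\le3ns^2/\eta^2. \tag{7}$$
For $|s|>1$, (7) follows from $0\le f\le n$.

**Step 3: few windows deviate.** Each window count has mean $T-\sum_r(T-r)^+h_r/L=S$. Fix $0\le y\le T$ and put $p=\exp(-\eta^2y^2/(12T))$.

Apply (7) to the edges inside $k$ disjoint windows, with $n=kT$. The probability that all $k$ counts are at least $S+y$ is at most $p^k$.

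Split the windows into $T$ families, each with at most $L/T$ disjoint windows, and take $k=\lceil2.9\,pL/T\rceil$. By a union bound, a family contains $k$ windows with count at least $S+y$ with probability at most
$$\Big(\frac{eLp}{Tk}\Big)^k\le\Big(\frac e{2.9}\Big)^k.$$
This is exponentially small in $L$, since $p\ge e^{-T/12}$. The same argument applies to counts at most $S-y$.

Take $y=|D-S|$ for each $D\le T$. Outside an event of exponentially small probability, at most $2.9\,pL$ windows deviate by $y$ in a given direction. For large $L$, P1 then gives the error $3p$. For $D>T$, the inequality $MR_x(D)\le P_x(T)$ holds for every trace.

**Step 4: $\mathcal E_L$ has probability $e^{-o(L)}$.** Put $\ell=\lfloor L^{3/4}\rfloor$. Keep only the edges of $M$ that lie inside $\{1,\dots,L-\ell\}$. By Step 2, with probability at least $1/2$, the number of kept edges of each length $r$ is within $L^{2/3}$ of $(L-\ell-r)h_r/L$.

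Delete edges until none of these numbers exceeds $h_r$. The remaining deficits $k_r$ satisfy, for large $L$,
$$\sum_r(k_r+r)\le(1-\eta)(\ell+H)+HL^{2/3}+H^2\le\ell.$$
A stretch of $k_r+r$ positions can hold $k_r$ edges of length $r$. So all missing edges fit in the last $\ell$ positions, and we obtain an element of $\mathcal E_L$.

This operation changes $O(\ell)$ edges. It is therefore at most $e^{O(\ell\ln L)}$-to-one, and by (6) it changes weights by a factor $e^{O(\ell\ln L)}$. Hence $\Pr(\mathcal E_L)\ge e^{-o(L)}$. Conditioning Step 3 on $\mathcal E_L$ proves Theorem 3. ∎

**Order of the error.** Take $H\ge3$ and $h_1=h_H=L/3$, with $L$ a multiple of $3(H-1)$. The graph $G$ splits into $H-1$ cycles, according to the residue of the left vertex modulo $H-1$. The matchings on these cycles are independent.

The $H-2$ edges of length 1 that lie strictly inside an edge of length $H$ belong to the $H-2$ other cycles, one in each. The stack distance of an access with gap $H$ is therefore $1+B$, where $B$ is binomial with parameters $H-2$ and $2/3$.

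The weights lie in $[1/3,3]$ by (6), so local frequencies concentrate exponentially by the usual transfer-matrix argument. By Step 4, almost all traces of $\mathcal E_L$ have $MR_x(D)$ arbitrarily close to
$$\tfrac13+\tfrac13\Pr(1+B\ge D).$$
Fagin's formula drops from $2/3$ to $1/3$ at the single size $(2H+1)/3$. The true drop is spread over a width of order $\sqrt H$, so the order of the error in Theorem 3 is attained.
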